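# A short proof of the equivalence of Value-at-Risk and shortfall constraints for a surplus-driven company

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Stadje and Zhang maximized the expected utility of a company's surplus under four regulatory constraints: Value-at-Risk, Expected Shortfall, Expected Discounted Shortfall and Average Value-at-Risk. They obtained closed-form solutions, which coincide when the regulatory threshold does not exceed the tangent point of the utility. We give a shorter proof of this theorem, covering all thresholds and the existence of the multipliers. The equivalence has an elementary cause: at matched levels the first three acceptance sets are nested, and the optimum over the largest belongs to the smallest. Optimality follows from three short pointwise arguments, and one continuity argument settles the budget equation in all cases.

**Keywords:** Non-concave utility, Value-at-Risk, Expected Shortfall, Average Value-at-Risk, Neyman–Pearson inequality

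## 1 Introduction

Risk-based regulation is commonly modelled by adding a risk constraint to Merton's portfolio problem [10]. For concave utilities, Basak and Shapiro [1] showed that limits on Value-at-Risk (VaR) and on Expected Discounted Shortfall (ESQ) produce quite different wealth in bad states. Wei [14] treated Average Value-at-Risk (AVaR).

A second line of work drops concavity, which fails under limited liability or option-like pay. Without a risk constraint, it suffices to pass to the concave envelope [3, 12]. Nguyen and Stadje [11] and Dong and Zheng [5] added a VaR constraint. More recently, Zhang [15] handled AVaR by quantile formulation and decomposition, and Li, Lyu and Wei [9] solved a managerial VaR problem by concavification and quantile formulation, in nine cases.

The closest work, and the source of the theorem proved here, is that of Chen, Stadje and Zhang [4]. They solve the surplus problem under VaR, ESQ, Expected Shortfall (ESP) and AVaR, and deduce the equivalence by comparing the solutions. Their proof splits the Lagrangian into pieces with up to four local maximizers. It ranks these by locating and ordering the zeros of a family of conjugate functions. This is carried out for ESQ, and is to be repeated for ESP and VaR. The multipliers are then found by separate arguments for the different types of solution.

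We replace that analysis by three observations.

1. At matched levels, the VaR constraint implies the ESP constraint, which implies the ESQ constraint. For thresholds up to the tangent point, it is therefore enough to solve the ESQ problem. Its risk multiplier is explicit, and its solution satisfies the VaR constraint.
2. Once the Lagrangian is centred at the threshold, its values above the threshold fall with the state price and its values below it rise. This settles the ESQ problem just mentioned, and the VaR problem for higher thresholds. For higher thresholds, both shortfall problems are solved by the unconstrained demand at a clipped price.
3. If the risk constraint is solved first, for a fixed budget multiplier, the budget equation can be treated in the same way in every case.

No conjugate function has to be examined for zeros, and no lemma of [4] is assumed.

The tools are classical. Pointwise verification is the method of [1], and the clipped price is the shape of the ESQ solution there. The nesting uses the Neyman–Pearson inequality, familiar in hedging from [6]. Solving for two multipliers in succession is also standard; see [8]. As in [4], we reduce AVaR to a family of ESP constraints, following [13] and [7]. Compactness of monotone payoffs, as used in [2], then replaces the continuity in the threshold on which [4] relies. Our contribution is the shorter argument assembled from these tools.

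Propositions 2 and 3 below give Propositions 3–7 of [4], together with the multipliers, and Corollary 1 gives its Corollary 1. Remarks 1–3 explain three points where the wording of [4] needs a qualification to be correct.

Section 2 sets up the model and Section 3 recalls the unconstrained solution. Section 4 states the constrained solutions and Section 5 derives their equivalence. Section 6 concludes. The remaining proofs are in the appendices.

## 2 The model

### 2.1 The financial market

The market is complete. Its state price density $\xi>0$ is integrable and has an atomless law. A *wealth* is a non-negative $\mathcal F_T$-measurable random variable $X$. It is *affordable* if its cost $\mathbb E[\xi X]$ is at most the initial capital $x_0>0$. All our solutions cost exactly $x_0$, so the budget may also be read as an equality.

### 2.2 The company and its regulatory constraint

The company owes $D>0$ at time $T$. It maximizes $\mathbb E[u(X)]$ over affordable wealths, where
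$$u(x)=U\big((x-D)^+\big).$$
The function $U$ is continuous, strictly increasing and strictly concave on $[0,\infty)$. It is continuously differentiable on $(0,\infty)$, with $U'(0+)=\infty$ and $U'(\infty)=0$. We normalize $U(0)=0$ and write $I=(U')^{-1}$.

For a threshold $L>0$, three of the constraints have the form
$$\rho(X):=\mathbb E[r(X)]\le\epsilon .$$

| Problem | penalty $r(x)$ | level $\epsilon\ge0$ |
|---|---|---|
| VaR | $\mathbf 1_{x<L}$ | $\alpha$ |
| ESP | $(L-x)^+$ | $\epsilon_{\mathbb P}$ |
| ESQ | $\xi(L-x)^+$ | $\epsilon_{\mathbb Q}$ |

Wealths satisfying the constraint are *acceptable*. They form the sets $\mathcal A_{VaR}$, $\mathcal A_{ESP}$ and $\mathcal A_{ESQ}$.

Problem AVaR has parameters $\alpha\in(0,1)$ and $A$ (denoted $L^{AVaR}$ in [4]). Its constraint is
$$\frac1\alpha\int_0^\alpha q_X(\beta)\,d\beta\ge A,\qquad q_X(\beta)=\sup\{x:\mathbb P(X<x)\le\beta\}.$$

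A problem is *feasible* if some affordable wealth satisfies its constraint.

## 3 Review of the problem without a risk constraint

For $d>0$, the ratio $U(t-d)/t$ vanishes at $t=d$ and as $t\to\infty$. It therefore has a maximizer $t>d$, the *tangent point*. There the ratio equals $U'(t-d)$, so the maximizer is unique. Let $\widehat D$ be the tangent point for $d=D$. If $L<D$, let $\widetilde L$ be the tangent point for $d=D-L$.

For $l\ge0$ and $y>0$, put
$$k_l=\sup_{x>l}\frac{u(x)-u(l)}{x-l},\qquad 
J_l(y)=\begin{cases}D+I(y),&y<k_l,\\ l,&y\ge k_l.\end{cases}$$
By the definition of the tangent points and by concavity,
$$k_0=U'(\widehat D-D),\qquad 
k_L=\begin{cases}U'\big(\widetilde L-(D-L)\big),&L<D,\\ U'(L-D),&L\ge D,\end{cases}$$
where $k_D=\infty$. Lemma A.1 shows that $J_l(y)$ is the optimal demand at price $y$ subject to the floor $l$.

As in [4], the unconstrained problem is taken to be well posed: for some $\lambda_B>0$, the wealth $X^B=J_0(\lambda_B\xi)$ costs $x_0$ and has finite expected utility. By the intermediate value theorem, this holds under the usual condition that $\xi I(\lambda\xi)$ and $U(I(\lambda\xi))$ are integrable for all $\lambda>0$. We need no other growth condition.

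**Proposition 1** (see [3, 12]). *$X^B$ is the a.s. unique optimal wealth without a risk constraint.*

A constraint satisfied by $X^B$ is *redundant*, and then $X^B$ solves the constrained problem. From now on, as in [4], we consider non-redundant constraints.

## 4 The optimal wealth under a risk constraint

Non-redundancy gives $\epsilon<\rho(X^B)\le\rho(0)$. Since $\xi$ is atomless, there is a *cut-off* $b\in(0,\infty]$ with
$$\rho(L\mathbf 1_{\xi<b})=\epsilon .$$
We take $b=\infty$ when $\epsilon=0$. Three levels are *matched* if they share a cut-off, that is,
$$\alpha=\mathbb P(\xi\ge b),\qquad \epsilon_{\mathbb P}=L\alpha,\qquad \epsilon_{\mathbb Q}=L\,\mathbb E[\xi\mathbf 1_{\xi\ge b}].\tag{1}$$

**Lemma 4.1.** *At matched levels,*
$$\mathcal A_{VaR}\subset\mathcal A_{ESP}\subset\mathcal A_{ESQ}.$$
*The least cost in each set is $x_0^{\min}=L\,\mathbb E[\xi\mathbf 1_{\xi<b}]$. In the first two sets it is attained only by $L\mathbf 1_{\xi<b}$.*

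Thus each of the three problems is feasible exactly when $x_0\ge x_0^{\min}$.

### The solutions of Problems VaR, ESP and ESQ

**Proposition 2.** *Consider a non-redundant VaR, ESP or ESQ constraint, and let $x_0>x_0^{\min}$. There are multipliers $\lambda_1\ge\lambda_B$ and, where it appears, $\lambda_2>0$ for which the following wealth is optimal and satisfies both constraints with equality. Throughout, $\xi_1=k_L/\lambda_1$.*

*i) If $L\le\widehat D$ or $\epsilon=0$, then, with $\xi_2=b$,*
$$X^*=\big(I(\lambda_1\xi)+D\big)\mathbf 1_{\xi<\xi_1\wedge\xi_2}+L\mathbf 1_{\xi_1\le\xi<\xi_2}.\tag{2}$$

*ii) If $L>\widehat D$ and $\epsilon>0$, then*
$$X^*=\big(I(\lambda_1\xi)+D\big)\mathbf 1_{\xi<\xi_1}+L\mathbf 1_{\xi_1\le\xi<\xi_2}+\big(I(z)+D\big)\mathbf 1_{\xi_2\le\xi<\xi_3},\tag{3}$$
*with the following entries, where $\lambda_2<\lambda_1$ for ESQ.*

| | $z$ | $\xi_2$ | $\xi_3$ |
|---|---|---|---|
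| VaR | $\lambda_1\xi$ | $b$ | $k_0/\lambda_1$ |
| ESP | $\lambda_1\xi-\lambda_2$ | $(k_L+\lambda_2)/\lambda_1$ | $(k_0+\lambda_2)/\lambda_1$ |
| ESQ | $(\lambda_1-\lambda_2)\xi$ | $k_L/(\lambda_1-\lambda_2)$ | $k_0/(\lambda_1-\lambda_2)$ |

*If instead $x_0=x_0^{\min}$, then $L\mathbf 1_{\xi<b}$ is optimal, except for ESQ in case ii). There $J_0(\mu\xi)\wedge L$ is optimal, with $\mu>0$ chosen to make the risk constraint bind.*

**Remark 1.** As in [4], "the optimal wealth" means the displayed solution. Under ESQ there can be others. If $L<D$ and $\xi_1<\xi_2$, wealth on $\{\xi\ge\xi_1\}$ can be redistributed within $[0,L]$ at equal cost, without changing utility or risk.

### The solution of Problem AVaR

For $L\ge A$, let $\mathrm{ESP}(L)$ denote Problem ESP with threshold $L$ and level $\alpha(L-A)$.

**Lemma 4.2** (see [7, 13]). *A wealth satisfies the AVaR constraint if and only if it satisfies the constraint of $\mathrm{ESP}(L)$ for some $L\ge A$.*

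**Proposition 3.** *Let Problem AVaR be feasible and non-redundant. There is $L^*\ge A$ such that the solution of $\mathrm{ESP}(L^*)$ given by Proposition 2 solves Problem AVaR. If $\xi$ is essentially unbounded, one can take $L^*>A$.*

**Remark 2.** In [4] the strict inequality is stated without a condition on $\xi$. It holds in the Black–Scholes market, but can fail for bounded $\xi$. Appendix C.3 gives an example.

## 5 Equivalence of the four constraints

**Corollary 1.**

*i) Let $L\le\widehat D$, and let one of Problems VaR, ESP and ESQ be feasible and non-redundant. At the matched levels (1), all three have the same optimal wealth $X^*$. At threshold $L$, no other level of any of the three constraints makes $X^*$ optimal. Moreover,*
$$\mathbb P(X^*=0)=\alpha<\mathbb P(X^B=0).$$

*ii) In Proposition 3, suppose that $L^*\le\widehat D$. Then the optimal AVaR wealth also solves Problems VaR, ESP and ESQ with threshold $L^*$, at the levels matched to the VaR level*
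$$\alpha^*=\alpha(1-A/L^*).$$
*These levels are unique.*

*Proof.* The wealth $X^B$ exceeds $L$ on $\{\xi<k_0/\lambda_B\}$ and vanishes elsewhere. For each of the three constraints, non-redundancy therefore means that $\mathbb P(k_0/\lambda_B\le\xi<b)>0$. The solution in Proposition 2 and its budget equation depend on the constraint only through $L$ and $b$. Its zero set is $\{\xi\ge b\}$. This proves i), apart from the uniqueness of the levels.

Suppose $X^*$ is optimal at another level. That level is larger, because the matched constraint binds at $X^*$. The new constraint is non-redundant, because $\mathbb E[u(X^*)]<\mathbb E[u(X^B)]$ by Proposition 1. Its matched ESQ level satisfies $\epsilon'_{\mathbb Q}>\epsilon_{\mathbb Q}$, so its least cost is below $x_0$. Let $X'$ be its solution from Proposition 2. Inequality (5) in Appendix B, with the multiplier $\nu>0$ of Case 1 there, gives
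$$\mathbb E[u(X')]\ge\mathbb E[u(X^*)]+\nu(\epsilon'_{\mathbb Q}-\epsilon_{\mathbb Q})>\mathbb E[u(X^*)],$$
a contradiction.

Part ii) is part i) applied to $\mathrm{ESP}(L^*)$. ∎

**Remark 3.** The condition $L^*\le\widehat D$ appears in the text introducing Corollary 1 of [4], although part ii) of that statement does not repeat it. The restriction on the threshold is needed. Let $\xi$ have support $(0,\infty)$, and consider ESP and ESQ in case ii) of Proposition 2. Both optimizers are unique (Case 3 of Appendix B), and both take values in $(0,L)$ on an interval of states. There $U'(X^*-D)$ is proportional to $\xi$ for ESQ but not for ESP, so the optimizers differ.

**Example.** In a Black–Scholes market with interest rate $r_0$ and market price of risk $\theta>0$, equation (1) reads
$$\epsilon_{\mathbb P}=L\alpha,\qquad \epsilon_{\mathbb Q}=Le^{-r_0T}\,\Phi\big(\Phi^{-1}(\alpha)+\theta\sqrt T\big),$$
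where $\Phi$ is the standard normal distribution function. For $r_0=0.03$, $\theta=0.25$, $T=1$ and $\alpha=0.001$, we obtain $\epsilon_{\mathbb P}=0.001L$ and $\epsilon_{\mathbb Q}\approx0.0022L$. These are the values in the first case of the example in [4, Section 5].

## 6 Conclusion

Up to the tangent point, the utility lies below its chord from the origin. A company that misses the threshold then does at least as well by missing it completely. A limit on the size of shortfalls thus acts as a limit on their probability. With the nesting of the acceptance sets, this explains the equivalence found in [4] and reduces its proof to a single optimization problem.

## References

[1] S. Basak, A. Shapiro. Value-at-Risk-based risk management: optimal policies and asset prices. *Rev. Financ. Stud.* 14 (2001), 371–405.

[2] G. Carlier, R.-A. Dana. Law invariant concave utility functions and optimization problems with monotonicity and comonotonicity constraints. *Statist. Decisions* 24 (2006), 127–152.

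[3] J. N. Carpenter. Does option compensation increase managerial risk appetite? *J. Finance* 55 (2000), 2311–2331.

[4] A. Chen, M. Stadje, F. Zhang. On the equivalence between Value-at-Risk- and Expected Shortfall-based risk measures in non-concave optimization. arXiv:2002.02229; journal version in *Insurance Math. Econom.* (2024). Our comparisons and statement numbers refer to the arXiv version with this title.

[5] Y. Dong, H. Zheng. Optimal investment with S-shaped utility and trading and Value at Risk constraints: an application to defined contribution pension plan. *European J. Oper. Res.* 281 (2020), 341–356.

[6] H. Föllmer, P. Leukert. Quantile hedging. *Finance Stoch.* 3 (1999), 251–273.

[7] R. Gandy. *Portfolio optimization with risk constraints.* PhD thesis, Universität Ulm, 2005.

[8] A. Gundel, S. Weber. Utility maximization under a shortfall risk constraint. *J. Math. Econom.* 44 (2008), 1126–1151.

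[9] W. Li, H. Lyu, P. Wei. Non-concave corporate management with option incentives under Value-at-Risk constraint. arXiv:2608.05623 (2026).

[10] R. C. Merton. Lifetime portfolio selection under uncertainty: the continuous-time case. *Rev. Econ. Stat.* 51 (1969), 247–257.

[11] T. Nguyen, M. Stadje. Nonconcave optimal investment with Value-at-Risk constraint: an application to life insurance contracts. *SIAM J. Control Optim.* 58 (2020), 895–936.

[12] C. Reichlin. Utility maximization with a given pricing measure when the utility is not necessarily concave. *Math. Financ. Econ.* 7 (2013), 531–556.

[13] R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. *J. Risk* 2 (2000), 21–41.

[14] P. Wei. Risk management with expected shortfall. *Math. Financ. Econ.* 15 (2021), 847–883.

[15] F. Zhang. Non-concave portfolio optimization with average value-at-risk. *Math. Financ. Econ.* (2023), doi:10.1007/s11579-023-00332-0.

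## Appendix A. The demand functions and the acceptance sets

**Lemma A.1.**

*i) $J_l(y)$ is the smallest maximizer of $u(x)-yx$ on $[l,\infty)$, and the only one if $y\ne k_l$. It is non-increasing in $y$, and $J_l\ge J_0$.*

*ii) If $L\le\widehat D$, then $u(x)\le xu(L)/L$ on $[0,L]$.*

*Proof.* i) If $y\ge k_l$, then $l$ is a maximizer by the definition of $k_l$, and the only one if $y>k_l$. Let $y<k_l$. A maximizer exists because $u(x)/x\to0$, and it is not $l$. It exceeds $D$, since $u(x)-yx$ decreases strictly on $[0,D]$. The first-order condition identifies it as $D+I(y)$. In particular $D+I(y)>l$, so $J_l$ is non-increasing. Finally, either $J_0(y)<l\le J_l(y)$, or $J_0(y)$ is also the smallest maximizer on $[l,\infty)$.

ii) We may assume $D<x\le L$. Put $c=u(x)/x\le k_0$. The function $t\mapsto u(t)-ct$ is concave on $[x,\widehat D]$ and non-negative at both ends. Hence it is non-negative at $L$. ∎

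**Proof of Proposition 1.** Lemma A.1 gives $u(Y)\le u(X^B)+\lambda_B\xi(Y-X^B)$. The inequality is a.s. strict on $\{Y\ne X^B\}$, because $\mathbb P(\lambda_B\xi=k_0)=0$. Take expectations. ∎

**Proof of Lemma 4.1.** If $b=\infty$, all three sets equal $\{X\ge L\}$ and the claims are clear. Let $b<\infty$ and $S=(L-X)^+$. The first inclusion follows from $S\le L\mathbf 1_{X<L}$. Since $0\le S\le L$,
$$(\xi-b)\big(S-L\mathbf 1_{\xi\ge b}\big)\le0 .$$
Taking expectations gives
$$\mathbb E[\xi S]-\epsilon_{\mathbb Q}\le b\big(\mathbb E[S]-\epsilon_{\mathbb P}\big),$$
with equality only if $S=L\mathbf 1_{\xi\ge b}$ a.s. This proves the second inclusion.

As $X\ge L-S$, every $X\in\mathcal A_{ESQ}$ costs at least $L\mathbb E[\xi]-\epsilon_{\mathbb Q}=x_0^{\min}$. The wealth $L\mathbf 1_{\xi<b}\in\mathcal A_{VaR}$ has this cost. If $X\in\mathcal A_{ESP}$ has this cost, then $X=L-S$ and $\mathbb E[\xi S]=\epsilon_{\mathbb Q}$. The equality case then gives $X=L\mathbf 1_{\xi<b}$. ∎

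**Proof of Lemma 4.2.** For every $L$,
$$\mathbb E[(L-X)^+]=\int_0^1(L-q_X)^+\,d\beta\ \ge\ \alpha L-\int_0^\alpha q_X\,d\beta .$$
So the constraint of $\mathrm{ESP}(L)$ implies the AVaR constraint. Conversely, equality holds for $L=q_X(\alpha)$, and this number is at least $A$ under the AVaR constraint. ∎

## Appendix B. The optimal solutions for a fixed budget multiplier

Fix a non-redundant VaR, ESP or ESQ constraint. For all $\lambda\ge\lambda_B$,
$$J_L(\lambda\xi)\le\overline X:=X^B\vee\widehat D\vee L .\tag{4}$$
Both $\xi\overline X$ and $u(\overline X)$ are integrable.

**Lemma B.1.** *For each $\lambda\ge\lambda_B$ there is a wealth $X_\lambda$ with $\rho(X_\lambda)=\epsilon$, of the form (2) or (3) with $\lambda_1=\lambda$, such that:*

*a) $J_0(\lambda\xi)\le X_\lambda\le J_L(\lambda\xi)$;*

*b) $X_\lambda$ maximizes $\mathbb E[u(Y)-\lambda\xi Y]$ over the acceptable $Y$ of finite cost;*

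*c) $\lambda\mapsto X_\lambda$ is continuous in probability.*

*Proof.* Each $J_l$ has at most one discontinuity and $\xi$ is atomless, so $\lambda\mapsto J_l(\lambda\xi)$ is continuous in probability. If $\epsilon=0$, the constraint is $Y\ge L$, and $X_\lambda=J_L(\lambda\xi)$ works by Lemma A.1.

Let $\epsilon>0$. For $\nu\ge0$, consider the Lagrangian centred at $L$,
$$\phi(x)=u(x)-\lambda\xi(x-L)-\nu r(x).$$
Suppose $X_\lambda\le\overline X$ maximizes $\phi$ in every state and $\rho(X_\lambda)=\epsilon$. Then every $Y$ of finite cost satisfies
$$\mathbb E[u(Y)-\lambda\xi Y]+\nu\big(\epsilon-\rho(Y)\big)\le\mathbb E[u(X_\lambda)-\lambda\xi X_\lambda],\tag{5}$$
which gives b).

On $[L,\infty)$ the penalty vanishes. There $\phi$ is maximized by $J_L(\lambda\xi)$, with value $v(\lambda\xi)$, where
$$v(y)=\max_{x\ge L}\{u(x)-y(x-L)\}.$$
The function $v$ is non-negative and non-increasing.

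**Case 1: $L\le\widehat D$, all three constraints.** The wealth $X^B$ exceeds $L$ on $\{\xi<k_0/\lambda_B\}$ and is not acceptable. Hence $b>k_0/\lambda_B$, and so $\lambda b>k_0$. Put
$$X_\lambda=J_L(\lambda\xi)\mathbf 1_{\xi<b}.$$
This is (2), and it satisfies a) and c). It meets all three matched constraints with equality. By Lemma 4.1, it is enough to prove b) for ESQ.

Set $\mu=v(\lambda b)/(bL)$. Since $u(x)\le k_0x<\lambda bx$ for $x>0$, we have $0\le\mu<\lambda$. Take $\nu=\lambda-\mu>0$. On $[0,L]$, Lemma A.1 ii) gives
$$\phi(x)=u(x)+\mu\xi(L-x)\le\max\{\phi(0),\phi(L)\}.$$
The maximum of $\phi$ is therefore the larger of $v(\lambda\xi)$ and $\phi(0)=\mu L\xi$. The first is non-increasing in $\xi$, the second is non-decreasing, and they agree at $\xi=b$. So $X_\lambda$ maximizes $\phi$.

In the remaining cases $L>\widehat D$. Then $k_L<k_0$, and
$$J_0(y)>L\ \text{ for }y<k_L,\qquad J_0(k_L)=L,\qquad J_0(y)<L\ \text{ for }y>k_L.\tag{6}$$

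**Case 2: $L>\widehat D$, VaR.** By (6), non-redundancy gives $\lambda b\ge\lambda_Bb>k_L$. Put
$$X_\lambda=J_L(\lambda\xi)\mathbf 1_{\xi<b}+J_0(\lambda\xi)\mathbf 1_{\xi\ge b}.$$
This is (3), it satisfies a) and c), and $\{X_\lambda<L\}=\{\xi\ge b\}$.

The function $h(y)=\max_{0\le x\le L}\{u(x)+y(L-x)\}$ is non-decreasing. For $y>k_L$, the global maximizer $J_0(y)$ lies below $L$, so it attains $h(y)$, and $h(y)\ge v(y)$. Take $\nu=h(\lambda b)-v(\lambda b)\ge0$. On $[0,L)$ we have $\phi\le h(\lambda\xi)-\nu$, with equality at $J_0(\lambda\xi)$ when $\xi\ge b$. This bound is non-decreasing in $\xi$ and agrees with $v(\lambda\xi)$ at $\xi=b$. So $X_\lambda$ maximizes $\phi$.

**Case 3: $L>\widehat D$, ESP and ESQ.** Write $r(x)=w(L-x)^+$, with $w=1$ or $w=\xi$. Define the clipped price and its demand by
$$\eta=\max\{\lambda\xi-\nu w,\ \lambda\xi\wedge k_L\},\qquad X_{\lambda,\nu}=J_0(\eta).$$
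Property a) holds because $\lambda\xi\wedge k_L\le\eta\le\lambda\xi$. We have the identity
$$\phi(x)=\big[u(x)-\eta(x-L)\big]-(\lambda\xi-\eta)(x-L)^+-(\eta-\lambda\xi+\nu w)(L-x)^+ .$$
The bracket is maximized by $X_{\lambda,\nu}$, and the two subtracted terms are non-negative. Both vanish at $X_{\lambda,\nu}$: by (6), $X_{\lambda,\nu}>L$ forces $\eta=\lambda\xi$, and $X_{\lambda,\nu}<L$ forces $\eta=\lambda\xi-\nu w$. So $X_{\lambda,\nu}$ maximizes $\phi$.

The equation $\eta=k_0$ holds for at most one value of $\xi$. Hence this maximizer is a.s. unique, and it is continuous in probability in $(\lambda,\nu)$. By dominated convergence, $\rho(X_{\lambda,\nu})$ is continuous. It exceeds $\epsilon$ at $\nu=0$, because $X_{\lambda,0}\le X^B$, and it tends to $0$ as $\nu\to\infty$. Choose $\nu(\lambda)>0$ at which it equals $\epsilon$, and put $X_\lambda=X_{\lambda,\nu(\lambda)}$. For ESQ, $\nu(\lambda)<\lambda$, since otherwise there would be no shortfall. Writing out $J_0(\eta)$ gives (3) with $\lambda_2=\nu(\lambda)$.

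For c), note that $X_{\lambda,\nu}$ is non-decreasing in $\nu$, while $X_{\lambda,\nu}\vee L=J_L(\lambda\xi)$ does not depend on $\nu$. Therefore, as $\lambda'\to\lambda$,
$$\mathbb E\big[w\,|X_{\lambda'}-X_{\lambda',\nu(\lambda)}|\big]=\big|\epsilon-\rho(X_{\lambda',\nu(\lambda)})\big|\longrightarrow0 .$$
Since $w>0$ and $X_{\lambda',\nu(\lambda)}\to X_\lambda$ in probability, c) follows. ∎

## Appendix C. Existence of the budget multiplier and of the AVaR threshold

### C.1 Proof of Proposition 2

By Lemma B.1 and (4), the cost $C(\lambda)=\mathbb E[\xi X_\lambda]$ is continuous on $[\lambda_B,\infty)$. Part a) gives $C(\lambda_B)\ge x_0$. Part b), with $Y=L\mathbf 1_{\xi<b}$, gives
$$C(\lambda)\le x_0^{\min}+\mathbb E[u(\overline X)]/\lambda .$$
If $x_0>x_0^{\min}$, some $\lambda_1\ge\lambda_B$ therefore has $C(\lambda_1)=x_0$. By b), every acceptable and affordable $Y$ satisfies
$$\mathbb E[u(Y)]\le\mathbb E[u(X_{\lambda_1})]+\lambda_1\big(\mathbb E[\xi Y]-x_0\big)\le\mathbb E[u(X_{\lambda_1})].$$

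Any other solution of the binding equations serves equally well. Indeed, the verification in Case 3 holds for all $\lambda>0$ and $\nu\ge0$, and in the other cases the formula for $X_\lambda$ is monotone in $\lambda$.

Now let $x_0=x_0^{\min}$. For VaR, for ESP and for $\epsilon=0$, Lemma 4.1 leaves only one candidate. For ESQ with $\epsilon>0$, put $Z=X_\lambda\wedge L$. In Case 1, $Z=L\mathbf 1_{\xi<b}$. In Case 3, $Z=J_0(\mu\xi)\wedge L$ with $\mu=\lambda-\nu(\lambda)$; the risk equation involves only $\mu$, so we keep the same $\mu$ for all $\lambda$. In both cases $Z$ is acceptable, does not depend on $\lambda$, and costs $L\mathbb E[\xi]-\epsilon=x_0$. Since $C(\lambda)\ge x_0$, part b) gives $\mathbb E[u(Y)]\le\mathbb E[u(X_\lambda)]$ for every acceptable and affordable $Y$. As $\lambda\to\infty$ we have $X_\lambda\to Z$, so $Z$ is optimal by dominated convergence. ∎

### C.2 Proof of Proposition 3

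Non-redundancy gives $A>0$. By Lemma 4.2, every $\mathrm{ESP}(L)$ is non-redundant, and the set $\Lambda$ of those $L\ge A$ for which it is feasible is non-empty. Let $X^L$ be the solution from Proposition 2. Again by Lemma 4.2, the value of Problem AVaR is
$$V=\sup_{L\in\Lambda}\mathbb E[u(X^L)].$$

Choose $a$ with $\mathbb P(\xi\ge a)=\alpha$. The cut-off of $\mathrm{ESP}(L)$ satisfies $\mathbb P(\xi\ge b)=\alpha(1-A/L)<\alpha$. Lemma 4.1 then gives $x_0\ge L\,\mathbb E[\xi\mathbf 1_{\xi<a}]$ for $L\in\Lambda$, so $\Lambda$ is bounded.

Take a maximizing sequence $L_n\to L^*$. The $X^{L_n}$ are non-increasing functions of $\xi$, bounded by $X^B\vee\widehat D\vee\sup\Lambda$. Helly's selection theorem states that a pointwise bounded sequence of monotone functions on an interval has a pointwise convergent subsequence. By dominated convergence, the resulting limit is affordable, satisfies the constraint of $\mathrm{ESP}(L^*)$, and has expected utility $V$. Hence $L^*\in\Lambda$ and $X^{L^*}$ attains $V$.

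Finally, suppose that $\xi$ is essentially unbounded and $L^*=A$, so that $X:=X^A\ge A$. For $t>0$, put
$$p=\mathbb P(\xi\ge t)>0,\qquad \delta=\frac{Atp}{\mathbb E[\xi]},\qquad Y=(X+\delta)\mathbf 1_{\xi<t}.$$
As $t\to\infty$, we have $\delta\to0$ and $p/\delta\to0$. The cost of $Y$ is at most $x_0+\delta\mathbb E[\xi]-Atp=x_0$. For large $t$,
$$\mathbb E[(A+\delta-Y)^+]=(A+\delta)p\le\alpha\delta ,$$
so $Y$ satisfies both constraints of $\mathrm{ESP}(A+\delta)$.

If $X\le D$ a.s., then $\mathbb E[u(Y)]\ge0=V$. Otherwise, for $\delta\le1$,
$$\mathbb E[u(Y)]-V\ \ge\ \delta\,\mathbb E\big[U'(X+1-D);\,X>D\big]-\mathbb E\big[u(X+1);\,\xi\ge t\big].$$
The first expectation is a positive constant. The second is $O(p)$, because $X$ is non-increasing in $\xi$. So the right-hand side is positive for large $t$. In either case $X^{A+\delta}$ attains $V$, and we may take $L^*=A+\delta$. ∎

### C.3 The example for Remark 2

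This example is not needed for the proofs above. Let $\xi$ be uniform on $[\frac12,\frac32]$, and take $\alpha=\frac14$ and $A>\widehat D$. Put
$$\zeta=(\xi-1)^+,\qquad \eta=k_A(\xi-\zeta),\qquad X=J_0(\eta),\qquad x_0=\mathbb E[\xi X].$$
Then $X\ge A$, with equality on $\{\xi\ge1\}$, and $x_0>A\mathbb E[\xi]$. Also $0\le\zeta\le\frac12$ and $\mathbb E[\zeta]=\frac18$.

If $Y$ satisfies the AVaR constraint, take $L$ from Lemma 4.2. Then
$$\mathbb E[\zeta Y]\ge\tfrac18L-\tfrac12\mathbb E[(L-Y)^+]\ge\tfrac18A=\mathbb E[\zeta X].$$
If $Y$ is also affordable, it follows that $\mathbb E[\eta Y]\le\mathbb E[\eta X]$. Since $\eta<k_0$, Lemma A.1 shows that $X$ is the unique solution of Problem AVaR. The constraint is non-redundant, because $X$ has an atom at $A$ and $X^B$ does not. Yet for every $L>A$,
$$\mathbb E[(L-X)^+]\ge\tfrac12(L-A)>\alpha(L-A).$$
So $L^*=A$ is the only possible choice.
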